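\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\arena}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\MP}{\underline{\mathsf{MP}}}
\newcommand{\ASV}{\mathsf{ASV}}
\newcommand{\BR}{\mathsf{BR}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\SCC}{\mathsf{SCC}}
\newcommand{\Flows}{\mathsf{Flows}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}

\title{The Mean-Payoff Adversarial Stackelberg Value\\ from One Zero-Sum Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the adversarial Stackelberg value of two-player games on finite bi-weighted graphs, for the ($\liminf$) mean-payoff function. Filiot, Gentilini and Raskin proved that this value is computable and that its threshold problem is in $\NP$, using two-dimensional mean-payoff games, Pareto curves and quantifier elimination. We give a short proof that needs none of these tools. Given optimal memoryless strategies for a single ordinary zero-sum mean-payoff game on the same graph, the value is obtained in polynomial time by linear programming. This also places the threshold problem in $\NP\cap\coNP$.
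\end{abstract}

\section{Introduction}

In this paper, we consider Stackelberg games that two players play in turns, with deterministic strategies, on a finite graph. Every edge carries one integer weight per player, and a player's payoff is the $\liminf$ of the averages of his or her weights. Player~0, the \emph{leader}, commits to a strategy. Player~1, the \emph{follower}, learns it and picks a best response, or an almost best one if there is no best one. The leader has no say in how he breaks ties. The supremum of the payoffs that she can guarantee is the \emph{adversarial Stackelberg value} ($\ASV$).

The main result of Filiot, Gentilini and Raskin~\cite{FGR} on these games is that deciding $\ASV(v)>c$ is in $\NP$ (their Theorem~7) and that $\ASV(v)$ is computable (their Theorem~12). Both parts rest on a notion of witness (their Theorem~5). The leader proposes a play that is worth more than $c$ to her and some amount $d$ to the follower. If he deviates, she keeps the pair of payoffs out of the quadrant $\{(x,y)\mid x\le c,\ y\ge d\}$. Avoiding a quadrant is a two-dimensional objective, and to compute the value they solve it for all $(c,d)$ at once.

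We observe that the second dimension can be dispensed with. Avoiding the quadrant tolerates some deviations that pay the follower more than $d$. But if he can force a payoff above $d$, the leader may as well propose a play in which he does so. It is then enough to punish him along one total order: first lower his payoff, then raise hers. This order does not depend on $c$ or $d$, and a single weight function encodes it.

\paragraph{Main contributions}
First, we prove that $\ASV(v)$ is the supremum of the leader's payoffs over the \emph{stable} plays from $v$, those along which the follower can never force anything better in this order (Theorem~\ref{thm:stable}). The witness theorem of~\cite{FGR} follows in a few lines (Corollary~\ref{cor:witness}).

Second, we evaluate this supremum with $O(n^2)$ linear programs on a graph with $n$ vertices, once one zero-sum mean-payoff game has been solved. This gives computability and $\NP$ membership at the same time, and improves the latter to $\NP\cap\coNP$ (Theorem~\ref{thm:main}).

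The only result on games that we assume is the classical memoryless determinacy of one-dimensional zero-sum mean-payoff games. For running times, we also use polynomial-time algorithms for linear programming and for extremal cycle means. The discounted sum results of~\cite{FGR} are not treated here.

\paragraph{Closely related work}
The proof in~\cite{FGR} draws on determinacy, memoryless strategies and an exchange of $\limsup$ with $\liminf$ in multi-dimensional games~\cite{Velner}. It also uses the description of $\liminf$ payoff vectors of~\cite{CDEHR}, a reduction to two cycles by Carath\'eodory's theorem, the Pareto curve algorithm of~\cite{BR}, an extended graph of exponential size, and quantifier elimination. Of all this, we retain only an elementary fragment of the description of payoff vectors, proved as Lemma~\ref{lem:flows}. Balachander, Guha and Raskin~\cite{BGR} extend the results of~\cite{FGR} to $\epsilon$-best responses for a fixed $\epsilon>0$. For that variant, which we do not treat, they obtain $\NP$ membership and an exponential-time algorithm based on linear programming.

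Our ingredients have their own history. The order is that of secure equilibria~\cite{CHJ}. Bruy\`ere, Meunier and Raskin~\cite{BMR}, adapting a technique of~\cite{BCHJ}, proved that zero-sum mean-payoff games for this order have optimal memoryless strategies. They used these games to decide the constrained existence of secure equilibria in $\NP\cap\coNP$. Lemma~\ref{lem:lex} is their result, for which we include a short proof. Following a play and punishing deviations is the usual construction of equilibria~\cite{BDS}, and it is also used in~\cite{FGR}. Combining it with linear programs over edge frequencies is known for Nash equilibria~\cite{UW} and for the cooperative Stackelberg value~\cite{GS}. To our knowledge, what is new is that the \emph{adversarial} value falls within this one-dimensional method (Lemma~\ref{lem:switch} and Theorem~\ref{thm:stable}).

\paragraph{Structure of the paper}
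Sect.~\ref{sec:prelim} fixes the definitions and states the classical facts that we use. Sect.~\ref{sec:main} contains all the proofs and an example.

\section{Preliminaries and notations}\label{sec:prelim}

\paragraph{Arenas}
An \emph{arena} $\arena=(V,E,\langle V_0,V_1\rangle,w_0,w_1)$ is a finite directed graph without dead ends, whose vertices are partitioned between Player~0 and Player~1, with weights $w_0,w_1:E\to\mathbb{Z}$ written in binary. We let $n=|V|$, and $W$ is the least positive integer that bounds the absolute values of all weights. An $\SCC$ of a graph is a maximal strongly connected set of vertices.

\paragraph{Plays and games}
A \emph{play} is an infinite path $\pi=\pi_0\pi_1\dots$, and a \emph{history} is a finite path. We write $\pi_{\le k}=\pi_0\dots\pi_k$ and $\pi_{\ge k}=\pi_k\pi_{k+1}\dots$. In the \emph{mean-payoff game} $\game$ on $\arena$, Player~$i$ receives
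\[
\MP_i(\pi)=\liminf_{k\to\infty}\frac1k\sum_{j<k}w_i(\pi_j,\pi_{j+1}).
\]
We let $\MP(\pi)=(\MP_0(\pi),\MP_1(\pi))$. All suffixes of a play have the same payoffs.

\paragraph{Strategies}
A \emph{strategy} $\sigma_i$ of Player~$i$ selects a successor after each history that ends in $V_i$. We write $\Out_v(\sigma_i)$ for the set of plays from $v$ that are compatible with $\sigma_i$, and $\Out_v(\sigma_0,\sigma_1)$ for the play from $v$ that is compatible with both strategies. A strategy $\tau_i$ is \emph{memoryless} if it depends only on the last vertex. In that case, $\arena[\tau_i]$ is the graph in which each vertex of $V_i$ keeps only the edge that $\tau_i$ selects.

\paragraph{Best responses and the adversarial Stackelberg value}
We use the definitions of~\cite{FGR}. For $\epsilon\ge0$, the set $\BR_1^\epsilon(\sigma_0)$ consists of the strategies $\sigma_1$ such that
\[
\MP_1(\Out_u(\sigma_0,\sigma_1))\ge\MP_1(\Out_u(\sigma_0,\sigma_1'))-\epsilon
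\]
for all vertices $u$ and all strategies $\sigma_1'$. It may be empty when $\epsilon=0$. Then
\[
\ASV(\sigma_0)(v)=\sup_{\epsilon\ge0\,\mid\,\BR_1^\epsilon(\sigma_0)\neq\varnothing}\ \ \inf_{\sigma_1\in\BR_1^\epsilon(\sigma_0)}\MP_0(\Out_v(\sigma_0,\sigma_1)),
\]
and $\ASV(v)=\sup_{\sigma_0}\ASV(\sigma_0)(v)$. Neither player's memory is restricted.

\paragraph{Zero-sum games and linear programs}
Let $w:E\to\mathbb{Z}$, and let $\tau_0,\tau_1$ be memoryless strategies. The play $\Out_u(\tau_0,\tau_1)$ eventually repeats a simple cycle $\ell_u$. The pair $(\tau_0,\tau_1)$ is \emph{optimal for $w$} if, for every vertex $u$:
\begin{itemize}
\item every simple cycle reachable from $u$ in $\arena[\tau_0]$ has $w$-mean at most that of $\ell_u$;
\item every simple cycle reachable from $u$ in $\arena[\tau_1]$ has $w$-mean at least that of $\ell_u$.
\end{itemize}

\begin{theorem}[Memoryless determinacy~\cite{EM,GKK}]\label{thm:EM}
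For every arena and every $w:E\to\mathbb{Z}$, there is a pair that is optimal for $w$.
\end{theorem}

Optimality of a given pair can be tested in polynomial time, since the least and the greatest cycle mean of a graph can be computed in polynomial time~\cite{Karp}. For a linear program with rational coefficients, feasibility and the exact optimum can be determined in polynomial time~\cite{Schrijver}.

\section{Adversarial Stackelberg value and stable plays}\label{sec:main}

\paragraph{Mean-payoffs induced by flows}
Let $S$ be a set of vertices that induces a strongly connected subgraph. A \emph{flow} on $S$ is a function $f:E\cap(S\times S)\to\mathbb{R}_{\ge0}$ of total sum $1$ whose incoming and outgoing sums agree at each vertex. These linear constraints define the polytope $\Flows(S)$. We write $w_i(f)=\sum_e f(e)w_i(e)$.

\begin{lemma}\label{lem:flows}
$(i)$ If a play $\pi$ eventually stays in $S$, then some $f\in\Flows(S)$ satisfies $w_0(f)=\MP_0(\pi)$ and $w_1(f)\ge\MP_1(\pi)$.
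$(ii)$ For every $f\in\Flows(S)$, some play $\pi$ inside $S$ satisfies $\MP(\pi)=(w_0(f),w_1(f))$.
\end{lemma}

\begin{proof}
$(i)$ Let $f_k(e)$ be the frequency of $e$ among the first $k$ edges of $\pi$. Take a subsequence along which $w_0(f_k)$ tends to $\MP_0(\pi)$ and $f_k$ converges, say to $f$. At each vertex, the incoming and outgoing sums of $f_k$ differ by at most $1/k$, and edges outside $S\times S$ occur finitely often. So $f$ is a flow on $S$. Finally, $w_1(f)$ is a limit point of the sequence $w_1(f_k)$, so it is at least $\MP_1(\pi)$.

$(ii)$ By repeatedly subtracting the largest possible multiple of a simple cycle in the support, write $f=\sum_\ell\alpha_\ell\mathbf{1}_\ell$, where $\ell$ ranges over the simple cycles of $S$ and $\alpha_\ell\ge0$. Fix a closed path in $S$ through all its vertices. In round $j=1,2,\dots$, follow this path once, inserting $\lfloor j\alpha_\ell\rfloor$ turns around each $\ell$. Round $j$ uses each edge $e$ a total of $jf(e)+O(1)$ times. So a prefix that ends in round $m$ has length $m^2/2+O(m)$ and uses $e$ a total of $f(e)m^2/2+O(m)$ times. Hence the edge frequencies converge to $f$.
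\end{proof}

\paragraph{One zero-sum game for all thresholds}
We order pairs of payoffs as an adversarial follower would:
\[
(x,y)\preceq(x',y')\quad\text{iff}\quad y<y',\ \text{ or }\ y=y'\text{ and }x\ge x'.
\]
This is a total order. To encode it, let
\[
M=2n^2W+1\qquad\text{and}\qquad w^*=Mw_1-w_0.
\]
From now on, $(\tau_0,\tau_1)$ is an arbitrary pair that is optimal for $w^*$, and
\[
\Val(u)=\MP(\Out_u(\tau_0,\tau_1)).
\]
Thus $\Val(u)$ is the pair of means of the simple cycle $\ell_u$.

\begin{lemma}[cf.~\cite{BMR}]\label{lem:lex}
Let $u\in V$. Then $\MP(\pi)\preceq\Val(u)$ for all $\pi\in\Out_u(\tau_0)$, and $\MP(\pi)\succeq\Val(u)$ for all $\pi\in\Out_u(\tau_1)$.
\end{lemma}

\begin{proof}
Let $\Val(u)=(a,b)$, and let $(x,y)$ be the pair of means of a simple cycle reachable from $u$ in $\arena[\tau_0]$. Optimality gives $M(y-b)\le x-a\le2W$, so $y-b<1/n^2$. As $y$ and $b$ are fractions with denominators at most $n$, this forces $y\le b$. So all these cycles satisfy
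\[
y\le b\qquad\text{and}\qquad M(y-b)\le x-a.
\]
Let $\pi\in\Out_u(\tau_0)$. The edges of $\pi_{\le k}$ split into such cycles and fewer than $n$ other edges. Hence the pair of means of $\pi_{\le k}$ satisfies both inequalities up to $O(1/k)$. Taking the $\liminf$ of each side, we get
\[
\MP_1(\pi)\le b\qquad\text{and}\qquad M(\MP_1(\pi)-b)\le\MP_0(\pi)-a.
\]
So either $\MP_1(\pi)<b$, or $\MP_1(\pi)=b$ and $\MP_0(\pi)\ge a$. This is the first claim.

In $\arena[\tau_1]$, optimality gives $M(y-b)\ge x-a\ge-2W$, and so $y\ge b$. For $\pi\in\Out_u(\tau_1)$, the same steps yield $\MP_1(\pi)\ge b$ and $M(\MP_1(\pi)-b)\ge\MP_0(\pi)-a$, which imply the second claim.
\end{proof}

\paragraph{Stable plays}
A play $\pi$ is \emph{stable} if $\Val(\pi_k)\preceq\MP(\pi)$ for all $k$. The next lemma is the key step. It says that the follower can make any play stable, at no cost to himself, by switching to $\tau_1$ at the right moment.

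\begin{lemma}\label{lem:switch}
If $\pi$ is not stable, then there is a position $k$ such that, for all $\rho\in\Out_{\pi_k}(\tau_1)$, the play $\pi'=\pi_0\dots\pi_{k-1}\rho$ is stable and $\MP_1(\pi')\ge\MP_1(\pi)$.
\end{lemma}

\begin{proof}
Choose $k$ so that $\Val(\pi_k)$ is $\preceq$-maximal along $\pi$. Since $\pi$ is not stable, and by Lemma~\ref{lem:lex},
\[
\MP(\pi)\prec\Val(\pi_k)\preceq\MP(\rho)=\MP(\pi').
\]
This gives $\MP_1(\pi')\ge\MP_1(\pi)$, and $\Val(\pi_j)\preceq\MP(\pi')$ for $j<k$. As $\tau_1$ is memoryless, every suffix of $\rho$ is compatible with it. So Lemma~\ref{lem:lex} also gives $\Val(\rho_j)\preceq\MP(\rho_{\ge j})=\MP(\pi')$ for all $j$.
\end{proof}

\begin{theorem}\label{thm:stable}
For every mean-payoff game $\game$ and every vertex $v$,
\[
\ASV(v)=\sup\{\MP_0(\pi)\mid\pi\text{ is a stable play from }v\}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} It suffices to show that, for all $\sigma_0$ and $\epsilon$, a nonempty set $\BR_1^\epsilon(\sigma_0)$ contains a strategy whose outcome from $v$ is stable. Take $\sigma_1$ in this set and let $\pi=\Out_v(\sigma_0,\sigma_1)$. If $\pi$ is not stable, take $k$ from Lemma~\ref{lem:switch}. Let $\sigma_1'$ play as $\tau_1$ on the histories that have $\pi_{\le k}$ as a prefix, and as $\sigma_1$ elsewhere. By the lemma, $\Out_v(\sigma_0,\sigma_1')$ is stable and pays Player~1 at least as much as $\pi$. The outcomes from the other initial vertices are unchanged. So $\sigma_1'\in\BR_1^\epsilon(\sigma_0)$.

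\emph{Lower bound.} Let $\pi$ be a stable play from $v$. For $i\in\{0,1\}$, let $\sigma_i$ follow $\pi$ on the prefixes of $\pi$, and play as $\tau_i$ on all other histories. A play $\pi'\in\Out_v(\sigma_0)$ other than $\pi$ first leaves $\pi$ by a move of Player~1, at some position $k$. Then $\pi'_{\ge k}\in\Out_{\pi_k}(\tau_0)$, so Lemma~\ref{lem:lex} and stability give
\begin{equation}\label{eq:dev}
\MP(\pi')\preceq\Val(\pi_k)\preceq\MP(\pi).
\end{equation}
Hence $\sigma_1$, which produces $\pi$, maximizes the payoff of Player~1 against $\sigma_0$ from $v$. From any other initial vertex, the two strategies act as $\tau_0$ and $\tau_1$, and $\sigma_1$ maximizes his payoff by Lemma~\ref{lem:lex}. So $\BR_1^0(\sigma_0)\ne\varnothing$. The outcome $\pi'$ from $v$ of any strategy in this set has $\MP_1(\pi')=\MP_1(\pi)$, and then $\MP_0(\pi')\ge\MP_0(\pi)$ by~\eqref{eq:dev}. Taking $\epsilon=0$ gives $\ASV(\sigma_0)(v)\ge\MP_0(\pi)$.
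\end{proof}

\paragraph{Witnesses for the $\ASV$}
Our algorithm does not need the witnesses of~\cite{FGR}, but their characterization is now easy to recover. A vertex is \emph{$(c,d)$-bad} if Player~1 can force $\MP_0\le c\wedge\MP_1\ge d$ from it. A play $\pi$ from $v$ is a \emph{witness} of $\ASV(v)>c$ if $\MP_0(\pi)>c$ and $\pi$ visits no $(c,\MP_1(\pi))$-bad vertex.

\begin{corollary}[{\cite[Theorem~5]{FGR}}]\label{cor:witness}
For all $v\in V$ and $c\in\mathbb{R}$, the inequality $\ASV(v)>c$ holds if and only if it has a witness.
\end{corollary}

\begin{proof}
\emph{From left to right.} Theorem~\ref{thm:stable} gives a stable play $\pi$ from $v$ with $\MP_0(\pi)>c$. Let $d=\MP_1(\pi)$. From any vertex of $\pi$, the strategy $\tau_0$ ensures $\MP\preceq\MP(\pi)$, which excludes $\MP_0\le c\wedge\MP_1\ge d$. So $\pi$ is a witness.

\emph{From right to left.} Suppose that $\pi$ is a witness and $\ASV(v)\le c$. By Theorem~\ref{thm:stable}, all stable plays from $v$ have $\MP_0\le c$, so $\pi$ is not stable. At the position $k$ given by Lemma~\ref{lem:switch}, the strategy $\tau_1$ therefore forces $\MP_0\le c\wedge\MP_1\ge\MP_1(\pi)$. So $\pi_k$ is $(c,\MP_1(\pi))$-bad, a contradiction.
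\end{proof}

\paragraph{Computing the $\ASV$ and $\NP$ membership}
For $t\in V$, let $\arena_t$ be the subgraph induced by $\{u\mid\Val(u)\preceq\Val(t)\}$. Let $\SCC_t(v)$ be the set of $\SCC$s of $\arena_t$ that are reachable from $v$ inside $\arena_t$. This set is empty if $v$ is not in $\arena_t$. We use the convention $\sup\varnothing=-\infty$.

\begin{lemma}\label{lem:lp}
For every vertex $v$,
\[
\ASV(v)=\max_{t\in V,\ S\in\SCC_t(v)}\ \sup\{w_0(f)\mid f\in\Flows(S),\ \Val(t)\preceq(w_0(f),w_1(f))\}.
\]
\end{lemma}

\begin{proof}
We apply Theorem~\ref{thm:stable}. Let $\pi$ be a stable play from $v$, and let $t$ be a vertex of $\pi$ with $\preceq$-maximal $\Val(t)$. Then $\pi$ lies in $\arena_t$, and it eventually stays in some $S\in\SCC_t(v)$. The flow of Lemma~\ref{lem:flows}$(i)$ satisfies $w_0(f)=\MP_0(\pi)$ and $\Val(t)\preceq\MP(\pi)\preceq(w_0(f),w_1(f))$.

Conversely, let $t$, $S$ and $f$ be as in the formula. Follow a path in $\arena_t$ from $v$ to the first vertex of the play of Lemma~\ref{lem:flows}$(ii)$, and continue with that play. The resulting play $\pi$ has $\MP_0(\pi)=w_0(f)$. It is stable, because $\Val(\pi_k)\preceq\Val(t)\preceq\MP(\pi)$ for all $k$.
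\end{proof}

We can now prove the main theorem, which contains Theorems~7 and~12 of~\cite{FGR}.

\begin{theorem}\label{thm:main}
For mean-payoff games $\game$ and vertices $v$, the following hold.
\begin{enumerate}
\item $\ASV(v)$ is rational, and it can be computed in polynomial time from $\game$, $v$ and any pair that is optimal for $w^*$.
\item From $\game$ and $v$ alone, one can compute $\ASV(v)$, as well as a formula of $\langle\mathbb{R},+,\le\rangle$ with rational constants that defines it.
\item Deciding whether $\ASV(v)>c$, given $\game$, $v$ and $c\in\mathbb{Q}$, is in $\NP\cap\coNP$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Given $(\tau_0,\tau_1)$, we read $\Val$ off the cycles $\ell_u$ and list the at most $n^2$ pairs $(t,S)$ of Lemma~\ref{lem:lp}. Fix one of them and let $\Val(t)=(a,b)$. The flows in the supremum form two sets.
\begin{itemize}
\item The flows with $w_1(f)=b$ and $w_0(f)\le a$. Maximizing $w_0(f)$ over them is a linear program.
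\item The flows with $w_1(f)>b$. We test whether there is one by maximizing $w_1(f)$ over $\Flows(S)$. If there is, then by convexity they are dense among the flows with $w_1(f)\ge b$. Their supremum is thus the maximum of $w_0(f)$ over the latter, again a linear program.
\end{itemize}
So at most $3n^2$ linear programs of polynomial size, with rational coefficients, determine $\ASV(v)$.

2. An optimal pair exists by Theorem~\ref{thm:EM}, and it can be found by testing all memoryless pairs. Item~1 then returns a rational $r$, and the formula is $z=r$.

3. Guess $(\tau_0,\tau_1)$ and test that it is optimal for $w^*$, whose weights have polynomially many bits. Some guess passes the test. Every guess that passes yields $\ASV(v)$ exactly, in polynomial time, and so certifies whichever of $\ASV(v)>c$ and $\ASV(v)\le c$ is true.
\end{proof}

By item~1, any algorithm that computes optimal pairs also computes the $\ASV$, with polynomial overhead. For instance, the one of~\cite{ZP} gives pseudo-polynomial time. Conversely, zero-sum games are a special case of the problem (see also~\cite{BGR}): if $w_1=0$, then every response is a best one, and $\ASV(v)$ is the value that Player~0 can guarantee for $w_0$.

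\paragraph{An example where the value is not achieved}
We apply the method to the game of~\cite[Fig.~2]{FGR}. Player~1 owns $v_0$, and Player~0 owns $v_1$ and $v_2$. The edges $v_0\to v_1$ and $v_1\to v_0$ have weights $(1,1)$, and the loop on $v_1$ has weights $(0,2)$. The edge $v_0\to v_2$ and the loop on $v_2$ have weights $(0,1)$. The optimal pair is $\tau_0(v_1)=v_0$, $\tau_1(v_0)=v_2$, so $\Val$ equals $(0,1)$ everywhere. The flows on $\{v_0,v_1\}$ have payoffs $(1-s,1+s)$ with $0\le s\le1$, and Lemma~\ref{lem:lp} admits exactly those with $s>0$. The component $\{v_2\}$ contributes $0$. Hence $\ASV(v_0)=1$.

As shown in~\cite{FGR}, no strategy $\sigma_0$ achieves this value. If some play in $\Out_{v_0}(\sigma_0)$ pays $y>1$ to Player~1, then every nonempty $\BR_1^\epsilon(\sigma_0)$ contains a response that pays him at least $y$. Since $w_0+w_1\le2$, this leaves Player~0 at most $2-y<1$. Otherwise, every such set contains a response that moves to $v_2$, and she gets $0$.

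\end{document}
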